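\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{result}[thm]{Result}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lemma}[thm]{Lemma}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\intercal}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\ba}{{\bm a}}
\newcommand{\be}{{\bm e}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bo}{{\bm o}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bB}{{\bm B}}
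\newcommand{\bD}{{\bm D}}
\newcommand{\bG}{{\bm G}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bO}{{\bm O}}
\newcommand{\bP}{{\bm P}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bZ}{{\bm Z}}

\title{Robust regression under heavy-tailed data:\\ Asymptotics by a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the high-dimensional asymptotics of convex M-estimators on elliptical covariates, which Adomaityte, Defilippis, Loureiro and Sicuro derived with the replica method. The proof rests on one finite-sample inequality. After an explicit correction, the vector of fitted values has a density at most $7\sqrt d$ times the standard Gaussian density, where $d$ is the number of features. The inequality comes from a change of variables, and its constant depends neither on the loss nor on the regularisation strength. Chebyshev's inequality and the monotonicity of a three-dimensional vector field then give the asymptotics. No Gaussian comparison theorem, message passing, leave-one-out expansion or spectral limit law is used. The argument covers non-smooth losses, zero regularisation and covariates without any finite moment.
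\end{abstract}

\section{Introduction}

Consider $n$ independent observations $(\bx_i,y_i)\in\R^d\times\R$ whose labels depend on the covariates through a hidden vector $\bbeta_\star$, that is, $y_i\sim P_0(\cdot|\bbeta_\star^\T\bx_i)$. The leading example is the linear model $y_i=\bbeta_\star^\T\bx_i+\eta_i$ with independent noise. Given a convex loss $\rho$, such as the square, Huber or absolute loss, one estimates $\bbeta_\star$ by
\begin{equation}\label{eq:erm}
\hat\bbeta_\lambda\in\argmin_{\bbeta\in\R^d}\ \sum_{i=1}^n\rho(y_i-\bbeta^\T\bx_i)+\frac\lambda2\|\bbeta\|^2,\qquad\lambda\ge0 .
\end{equation}
The problem is to find the estimation, training and test errors when $n$ and $d$ grow proportionally.

\paragraph{Heavy-tailed data ---}
Adomaityte et al.~\cite{ADLS} take the covariates to be Gaussian scale mixtures,
\begin{equation}\label{eq:cov}
\bx_i=\sigma_i\bz_i,\qquad \bz_i\sim\N(\bm0,\bI_d/d),\qquad\sigma_i\sim\varrho\ \text{ independent of }\bz_i,
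\end{equation}
with an arbitrary law $\varrho$ on $(0,\infty)$. Their main result \cite[Result 2.4]{ADLS} expresses the three errors through six fixed-point equations. It is obtained by a non-rigorous replica computation. The scale $\sigma_i$ can be moved into the loss of the $i$th sample, which makes the design Gaussian. The price is that these losses have no common bound on their slope or curvature, and may have infinite mean. We therefore use a tool that asks for no such bound.

\paragraph{Main contributions ---}
\begin{itemize}
\item We show that the corrected fitted values of a convex ridge problem with Gaussian design have a law dominated by $7\sqrt d$ times the standard Gaussian measure (Result~\ref{res:dom}).
\item We deduce the asymptotics of \cite{ADLS} for every convex $\rho\ge0$, every $\lambda\ge0$ and every $\varrho$ (Result~\ref{res:main}). Uniqueness of the fixed point, and existence and uniqueness of the estimator, are among the conclusions.
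\item We make explicit the conditions left implicit in \cite{ADLS}. In particular, the convergence of the \emph{expected} squared error and the limits of large $n/d$ are false without further hypotheses (Section~\ref{sec:discussion}). We also show that the fixed point exists when $\lambda>0$, apart from degenerate cases (Result~\ref{res:exist}).
\end{itemize}

\paragraph{Related works ---}
Rigorous results of this kind have been obtained by leave-one-out expansions \cite{EK13,EK18}, which treat elliptical covariates under moment conditions, and by approximate message passing \cite{DM,ZVZ}. The shortest established route is the convex Gaussian min-max theorem (CGMT) \cite{Gordon,Stojnic,TOH}, applied to M-estimators in \cite{TAH,Loureiro}. We know of no written proof in the generality of \cite{ADLS}, and we compare our argument with that route in Section~\ref{sec:discussion}.

The closest works in method are those of Maillard, Ben Arous and Biroli \cite{MBB} and of Asgari, Montanari and Saeed \cite{AMS}, from which we take the idea of applying the Kac--Rice formula to an empirical risk. They evaluate it on the exponential scale with random matrix theory, and \cite{AMS} obtains convex asymptotics by minimising the resulting rate function. Our new step is to bound the Kac--Rice determinant by the Jacobian of an explicit injective map, so that it never has to be evaluated.

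That map is read off the optimality conditions of Gordon's auxiliary problem, whose link with message passing is discussed in \cite{MH}. Approximate normality of individual corrected residuals is proved in \cite{BS}, and a different comparison for zeros of Gaussian processes appears in \cite{Panahi}. Our monotone field is the saddle field of a scalar problem of the type used in \cite{TAH}. Reaching $\lambda=0$ through a vanishing ridge is a standard device \cite{EK13}. The proof of Result~\ref{res:exist} follows the Hilbert space method of \cite{MRSY,BK,KB}.

\section{High-dimensional asymptotics}

This section contains the statements, all of which are proved in the appendices. The setting is that of \cite{ADLS}.

\begin{assumption}[Data]\label{ass:data}
The observations are i.i.d., with covariates as in Eq.~\eqref{eq:cov} and labels $y_i\sim P_0(\cdot|\bbeta_\star^\T\bx_i)$ in $\mathcal Y\subseteq\R$. The target is deterministic and $b_d\coloneqq\|\bbeta_\star\|/\sqrt d\to\beta_\star\in(0,\infty)$.
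\end{assumption}

\begin{assumption}[Predictor]
The estimator is given by Eq.~\eqref{eq:erm}, with $\rho\colon\R\to[0,\infty)$ convex and $\lambda\ge0$.
\end{assumption}

\begin{assumption}[Proportional regime]\label{ass:regime}
We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.
\end{assumption}

The fixed-point equations of \cite{ADLS} are
\begin{equation}\label{eq:sp}
\begin{aligned}
q&=\frac{\hat m^2\beta_\star^2+\hat q}{(\lambda+\hat v)^2},&\qquad
\hat q&=\alpha\int\dd y\,\E_{\sigma,\zeta}[\sigma^2Z_0\,f^2],\\
m&=\frac{\beta_\star^2\hat m}{\lambda+\hat v},&
\hat m&=\alpha\int\dd y\,\E_{\sigma,\zeta}[\sigma^2\,\partial_MZ_0\,f],\\
v&=\frac1{\lambda+\hat v},&
\hat v&=-\alpha\int\dd y\,\E_{\sigma,\zeta}[\sigma^2Z_0\,\partial_\omega f].
\end{aligned}
\end{equation}
Here $\zeta,z\sim\N(0,1)$, and
\[
Z_0(y,M,V)=\E_z\big[P_0(y|M+\sqrt Vz)\big],\qquad
f(y,\omega)=\argmin_x\Big[\frac{\sigma^2vx^2}2+\rho(y-\omega-\sigma^2vx)\Big]
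\]
are evaluated at $M=\sigma m\zeta/\sqrt q$, $V=\sigma^2(\beta_\star^2-m^2/q)$ and $\omega=\sigma\sqrt q\zeta$. If $P_0$ has no density, $Z_0\,\dd y$ is read as a measure. By a \emph{solution} we mean a finite one with $v>0$ and $\hat q>0$. The value $\hat q=0$ would force $f=0$, the trivial situation in which a multiple of $\bbeta_\star$ minimises every term of the loss.

To state the integrability conditions we use a scalar model of one sample. Let $\sigma\sim\varrho$, $s\sim\N(0,\beta_\star^2)$ and $y\sim P_0(\cdot|\sigma s)$. Put $a=(\sigma,s,y)$, and let $g\sim\N(0,1)$ be independent of $a$. Write
\[
\ell(t)=\rho(y-\sigma t),\qquad \prox_{v\ell}(\xi)=\argmin_t\Big[\frac{(t-\xi)^2}{2v}+\ell(t)\Big],\qquad p=\prox_\ell(0).
\]
For $\theta=(\mu,r,\kappa)$ in $\Theta\coloneqq\R\times(0,\infty)^2$, set $v=r/\kappa$ and
\begin{equation}\label{eq:scalar}
\xi_\theta=\mu s+rg,\qquad t_\theta=\prox_{v\ell}(\xi_\theta),\qquad u_\theta=\frac{t_\theta-\xi_\theta}v .
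\end{equation}
A solution of Eqs.~\eqref{eq:sp} determines the point $\theta_\star=(m/\beta_\star^2,\,v\sqrt{\hat q},\,\sqrt{\hat q})$.

Fix any $\bar b$ such that $b_d\le\bar b$ for large $d$. Membership in $L^1$ or $L^2$ always refers to the scalar model with $s\sim\N(0,\bar b^2)$. If $\bar b=\beta_\star$, and for every $\bar b$ in the linear model, the condition $p\in L^2$ says exactly that the integral defining $\hat q$ is finite (Appendix~\ref{app:three}).

A \emph{test function} is a measurable $\varphi\colon\mathcal Y\times\R\to\R$, continuous in its second argument. Its generalisation and training statistics are
\[
\mathcal E_g=\E_{(y,\bx)}\big[\varphi(y,\hat\bbeta_\lambda^\T\bx)\big],\qquad
\mathcal E_t=\frac1n\sum_{i=1}^n\varphi(y_i,\hat\bbeta_\lambda^\T\bx_i).
\]
If $\varphi$ is unbounded we require an envelope for $\theta$ near $\theta_\star$. For $\mathcal E_g$, this is a bound on $|\varphi(y,\sigma\xi_\theta)|$ by one function in $L^1$. For $\mathcal E_t$, it is a bound on $\psi_\theta=\varphi(y,\sigma t_\theta)$ of the form
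\begin{equation}\label{eq:env}
|\psi_\theta(a,g)|\le\Psi_1(a)+\Psi_2(a,g),\qquad 0\le\Psi_1\in L^1,\quad0\le\Psi_2\in L^2 .
\end{equation}

\begin{result}[High-dimensional asymptotics]\label{res:main}
Let Assumptions~\ref{ass:data}--\ref{ass:regime} hold, let $p\in L^2$, and consider a solution of Eqs.~\eqref{eq:sp}. This solution is unique. With probability tending to one, the problem in Eq.~\eqref{eq:erm} has exactly one minimiser. In probability,
\[
\frac{\hat\bbeta_\lambda^\T\bbeta_\star}d\to m,\qquad
\frac{\|\hat\bbeta_\lambda\|^2}d\to q,\qquad
\mathcal E_t\to\varepsilon_t,\qquad\mathcal E_g\to\varepsilon_g
\]
for every test function, where
\begin{align*}
\varepsilon_t&=\int\dd y\,\E_{\sigma,\zeta}\big[Z_0\,\varphi(y,\sigma\sqrt q\zeta+v\sigma^2f)\big],\\
\varepsilon_g&=\int\dd y\,\dd\eta\,\dd\tau\,P_0(y|\tau)\,
\E_\sigma\Big[\N\Big(\begin{psmallmatrix}\tau\\\eta\end{psmallmatrix};\bm0,\sigma^2\begin{psmallmatrix}\beta_\star^2&m\\m&q\end{psmallmatrix}\Big)\Big]\varphi(y,\eta).
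\end{align*}
Consequently:
\begin{enumerate}
\item[(i)] The error $\|\hat\bbeta_\lambda-\bbeta_\star\|^2/d$ converges in probability to $\varepsilon_{\rm est}=\beta_\star^2-2m+q$. Its expectation has the same limit if and only if the error is uniformly integrable for large $d$.
\item[(ii)] The angle between $\hat\bbeta_\lambda$ and $\bbeta_\star$, in units of $\pi$, converges in probability and in expectation to $\frac1\pi\arccos\frac m{\beta_\star\sqrt q}$.
\item[(iii)] Let $\alpha\to\infty$ with $\hat q=O(\alpha)$ and $v=O(1/\alpha)$, the scaling assumed in \cite[Appendix B]{ADLS}. Then $\varepsilon_{\rm est}-\beta_\star^{-2}(m-\beta_\star^2)^2\to0$. If also $\liminf m>0$, the limiting angle tends to zero.
\end{enumerate}
\end{result}

The proof is based on the following inequality. We write $\gamma_n$ both for the standard Gaussian measure on $\R^n$ and for its density.

\begin{result}[Gaussian domination]\label{res:dom}
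Let $d\ge2$, and let $\bG\in\R^{n\times(d-1)}$ have independent $\N(0,1)$ entries. Let $L\colon\R^n\to\R$ be convex and $C^2$ with $\nabla L(\bm0)\ne\bm0$, and let $\Lambda>0$. Then
\[
\hat\bw=\argmin_\bw\Big[L(\bG\bw)+\frac\Lambda2\|\bw\|^2\Big]\quad\text{and}\quad\hat\bu=-\nabla L(\bG\hat\bw)
\]
are almost surely non-zero, and
\begin{equation}\label{eq:dom}
\hat\bg\coloneqq\frac{\bG\hat\bw}{\|\hat\bw\|}-\sqrt d\,\frac{\hat\bu}{\|\hat\bu\|}
\qquad\text{satisfies}\qquad
\PP(\hat\bg\in A)\le7\sqrt d\,\gamma_n(A)
\end{equation}
for every Borel set $A\subseteq\R^n$.
\end{result}

Like its counterpart in \cite{ADLS}, Result~\ref{res:main} starts from a solution of the equations. The next statement supplies one, and is not used in the proof of Result~\ref{res:main}. For $\lambda=0$ existence depends on $\alpha$; see \cite{BK,KB} for Gaussian covariates.

\begin{result}[Existence of the fixed point]\label{res:exist}
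Let $\lambda>0$ and $\E p^2<\infty$. Suppose that $\rho$ is differentiable or that the laws $P_0(\cdot|\tau)$ have no atoms. Then Eqs.~\eqref{eq:sp} have a solution, unless $y$ almost surely minimises $\rho$ (in which case $\hat\bbeta_\lambda=\bm0$).
\end{result}

\section{Discussion}\label{sec:discussion}

\subsection{The structure of the proof}

\paragraph{Three steps ---}
Eqs.~\eqref{eq:sp} say that $\theta_\star$ is a zero of a monotone field on $\Theta$, whose components are expectations over $(a,g)$. First, the optimality conditions of the estimator make it an \emph{exact} zero of the same field, with expectations replaced by averages over the pairs $(a_i,\hat g_i)$. Second, for independent Gaussian $g_i$, Chebyshev's inequality controls such averages up to a failure probability $O(1/n)$, which is small enough to absorb the factor $7\sqrt d$. Third, a monotone field that points outwards on a small sphere around $\theta_\star$ has no zero outside that sphere.

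\paragraph{Comparison with the CGMT ---}
A proof by the CGMT starts from Gordon's comparison theorem. It confines the primal and dual variables to compact sets, applies the comparison twice with a minimax exchange in between, and reduces the auxiliary problem to a scalar one. This gives the optimal \emph{value}. Statistics of the minimiser then require a further comparison, for a constrained or perturbed problem. Result~\ref{res:dom} replaces all these steps, because it concerns the minimiser itself. No a priori bound on the estimator or on the dual variable is needed, and the optimal value never appears. Since the constant in Eq.~\eqref{eq:dom} does not depend on $L$ or $\Lambda$, smoothing and an added ridge can be removed at fixed $n$, with no exchange of limits.

\subsection{The scope of the statement}

\paragraph{Test functions ---}
Bounded continuous $\varphi$ are always allowed. By the portmanteau theorem, the limits then also hold for bounded $\varphi$ that are continuous almost everywhere for the limit law. The squared test error is allowed if $y,\sigma\in L^2$. The training loss $\varphi(y,t)=\rho(y-t)$ is allowed, for any $\varrho$, if $\ell(\mu_0s)\in L^1$ for some $\mu_0$, because $\ell(t_\theta)\le\ell(\mu_0s)+(\xi_\theta-\mu_0s)^2/(2v)$. In the linear model it suffices that $\E\rho(\eta)<\infty$.

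\paragraph{Expected error ---}
Let $\bZ$ have rows $\bz_i^\T$. For $\lambda>0$, the uniform integrability in (i) holds if $\ell(\mu_0s)\in L^1$ for some $\mu_0$, or if $\rho$ is $\delta$-Lipschitz and $\E\sigma^2<\infty$. Indeed, optimality gives respectively
\[
\lambda\|\hat\bbeta_\lambda\|^2\le\lambda\mu_0^2\|\bbeta_\star\|^2+2\sum_i\rho(y_i-\mu_0\bbeta_\star^\T\bx_i),
\qquad
\lambda^2\|\hat\bbeta_\lambda\|^2\le\delta^2\|\bZ\|_{\rm op}^2\sum_i\sigma_i^2 .
\]
It can fail in general. Take the square loss, $\lambda=0$, $\alpha>1$ and the linear model with $\eta\sim\N(0,1)$. Put $R=v\sigma^2/(1+v\sigma^2)$. For any $\varrho$ the equations are solved by $\alpha\E R=1$, $\mu=1$ and $r^2=v$. If $\PP(\sigma\le x)=1/\log(1/x)$ for small $x$, however, then for all $n>d$
\[
\E\|\hat\bbeta_0-\bbeta_\star\|^2\ge\E\big[(\max_i\sigma_i)^{-2}\big]\,\E\tr(\bZ^\T\bZ)^{-1}=\infty .
\]

\paragraph{Large sample complexity ---}
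The hypotheses in (iii) cannot be dropped either. Take the square loss, $\lambda=0$, $y=|\bbeta_\star^\T\bx|$ and $\PP(\sigma>x)=1/x$ for $x\ge1$. The equations give $m=0$, $\alpha\E R=1$ and $q=(\beta_\star^2+q)\,\E R^2/\E R$. As $\alpha\to\infty$ we have $v\to0$ and $\E R^2/\E R\to1/2$. Hence $\varepsilon_{\rm est}$ tends to $2\beta_\star^2$, and not to $\beta_\star^2$. As for the angle, when $\rho$ is even, reversing the sign of the labels reverses $\hat\bbeta_\lambda$.

\paragraph{The norm of the target ---}
The margin $\bar b>\beta_\star$ matters only for labels on the edge of integrability. Take $\sigma=\beta_\star=\lambda=1$, the square loss and $y=\ee^{s^2/4}/(1+s^2)$. Then $\hat q$ is finite, but $\sum_iy_i^2/n$ and $\|\hat\bbeta_\lambda\|^2/d$ diverge if $b_d\downarrow1$ slowly enough.

The separate results of \cite{ADLS} on decay rates, on the Bayes-optimal error, and on mixtures with general penalties are not treated here.

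\appendix
\section*{\LARGE Appendix}

\section{Derivation of the Gaussian domination}\label{app:dom}

In this appendix we prove Result~\ref{res:dom}. Dividing the objective by $\Lambda$ does not change $\hat\bg$, so we take $\Lambda=1$. Put $k=d-1$, $c=\sqrt d$ and $\bW=\bG\bG^\T$. For $\bh\in\R^n$ write $\bu=-\nabla L(\bh)$ and $\bD=\nabla^2L(\bh)\succeq0$. On the open set $U=\{\bh:\bu^\T\bh>0\}$ define the following functions of $\bh$:
\[
r=\sqrt{\bu^\T\bh},\quad \chi=\frac r{\|\bu\|},\quad v=c\chi,\quad
\be=\frac\bu{\|\bu\|},\quad\bP=\bI-\be\be^\T,\quad\bA=\frac{\bh\bh^\T}{r^2},\quad
\bg(\bh)=\frac\bh r-c\be .
\]
Optimality gives $\hat\bw=\bG^\T\hat\bu$. If $\hat\bw=\bm0$, then $\bG^\T\nabla L(\bm0)=\bm0$, which has probability zero. So $\hat\bh=\bG\hat\bw$ almost surely satisfies $\hat\bu^\T\hat\bh=\|\hat\bw\|^2>0$, and therefore
\[
\hat\bh\in U,\qquad\hat\bh=\bW\hat\bu,\qquad\hat\bg=\bg(\hat\bh).
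\]
We bound the density of $\hat\bh$ and then change variables from $\bh$ to $\bg$.

\paragraph{Conditioning on $\bW\bu$.}
This is the classical Bartlett decomposition. Fix $\bh\in U$, and let $X=\|\bG^\T\be\|$ and $\bo=\bG^\T\be/X$. The vector $\bG^\T\be$ is independent of $\bP\bG$. Hence the following three objects are independent:
\begin{itemize}
\item $X$, which has density $x^{k-1}\ee^{-x^2/2}/(2^{k/2-1}\Gamma(k/2))$;
\item $\bm\nu=\bP\bG\bo$, a standard Gaussian vector in $\be^\perp$;
\item $\bW'=\bG(\bI-\bo\bo^\T)\bG^\T$, distributed as $\bP\bH\bH^\T\bP$ with $\bH\in\R^{n\times(k-1)}$ standard Gaussian.
\end{itemize}
They satisfy
\[
\bG\bo=X\be+\bm\nu,\qquad\bW\bu=\|\bu\|X\,\bG\bo,\qquad\bW=(\bG\bo)(\bG\bo)^\T+\bW' .
\]
The map $(X,\bm\nu)\mapsto\bW\bu$ is a bijection from $(0,\infty)\times\be^\perp$ onto $\{\bx:\bu^\T\bx>0\}$, with Jacobian $2(\|\bu\|X)^n$. Let $J(\bh,\bx)$ be the density of $\bW\bu$ at $\bx$ multiplied by $\E[\det(\bI+\bW\bD)\,|\,\bW\bu=\bx]$. The formulas above show that $J$ is jointly continuous where $\bu^\T\bx>0$. At $\bx=\bh$ we have $X=\chi$ and $\bG\bo=\bh/r$, so
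\begin{equation}\label{eq:J}
J(\bh,\bh)=\frac{\sqrt{2\pi}}{2^{k/2}\Gamma(k/2)}\,\chi^{k-1}r^{-n}\,\gamma_n(\bh/r)\;\E\det\big(\bI+(\bA+\bW')\bD\big).
\end{equation}

\paragraph{The density of the fitted values.}
We need only the easy half of the Kac--Rice formula. The map $\bh\mapsto\bh-\bW\bu$ vanishes at $\hat\bh$ and has Jacobian $\det(\bI+\bW\bD)\ge1$. Let $\phi\ge0$ be continuous with compact support in $U$, and let $V_\epsilon$ be the volume of a ball of radius $\epsilon$. The inverse function theorem at $\hat\bh$ gives
\[
\phi(\hat\bh)\le\liminf_{\epsilon\to0}\frac1{V_\epsilon}\int\phi(\bh)\,\mathbf 1\{\|\bh-\bW\bu\|<\epsilon\}\det(\bI+\bW\bD)\,\dd\bh .
\]
By Fatou's lemma, Tonelli's theorem and the continuity of $J$,
\[
\E\phi(\hat\bh)\le\liminf_{\epsilon\to0}\int\phi(\bh)\,\frac1{V_\epsilon}\int_{\|\bx-\bh\|<\epsilon}J(\bh,\bx)\,\dd\bx\,\dd\bh=\int\phi(\bh)J(\bh,\bh)\,\dd\bh .
\]
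Thus $\hat\bh$ has a density on $U$ that is at most $J(\bh,\bh)$.

\paragraph{The expected determinant.}
The matrix $\bB=\bP\bD(\bI+\bA\bD)^{-1}\bP$ is positive semidefinite, since $\bD(\bI+\bA\bD)^{-1}=\bD^{1/2}(\bI+\bD^{1/2}\bA\bD^{1/2})^{-1}\bD^{1/2}$. For every matrix $\bm S$,
\[
\det\big(\bI+(\bA+\bP\bm S\bP)\bD\big)=\det(\bI+\bA\bD)\det(\bI+\bm S\bB).
\]
Let $\mathsf e_j$ be the $j$th elementary symmetric function of the eigenvalues of $\bB$. By Gram--Schmidt, the Gram determinant of $j\le k-1$ rows of $\bH$ has mean $(k-1)!/(k-1-j)!$. For larger $j$ it vanishes. Diagonalising $\bB$ and expanding in principal minors, we get
\[
\E\det(\bI+\bH\bH^\T\bB)=\sum_{j\le k-1}\frac{(k-1)!}{(k-1-j)!}\,\mathsf e_j
\le\Gamma(k)\,\ee^vv^{1-k}\sum_jv^j\mathsf e_j ,
\]
where we used $v^i/i!\le\ee^v$ with $i=k-1-j$. The last sum is $\det(\bI+v\bB)$. Therefore
\begin{equation}\label{eq:det}
\E\det\big(\bI+(\bA+\bW')\bD\big)\le\Gamma(k)\,\ee^vv^{1-k}\det\big(\bI+(\bA+v\bP)\bD\big).
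\end{equation}

\paragraph{The change of variables.}
The determinant on the right is essentially the Jacobian of $\bg$. Indeed, $2r\,\dd r=(\bu-\bD\bh)^\T\dd\bh$ and $\dd\be=-\bP\bD\,\dd\bh/\|\bu\|$, so
\[
r\,\bg'(\bh)=\bI-\frac{\bh\bu^\T}{2r^2}+\Big(\frac\bA2+v\bP\Big)\bD
=\Big(\bI-\frac{\bh\bu^\T}{2r^2}\Big)\big(\bI+(\bA+v\bP)\bD\big).
\]
The factorisation uses $\bu^\T\bh=r^2$ and $\bu^\T\bP=\bm0$, and the first factor has determinant $1/2$. We also have $\|\bg\|^2=\|\bh/r\|^2-2v+d$. Hence
\begin{equation}\label{eq:jac}
r^{-n}\det\big(\bI+(\bA+v\bP)\bD\big)=2\det\bg'(\bh),\qquad
\ee^v\gamma_n(\bh/r)=\ee^{d/2}\gamma_n(\bg(\bh)).
\end{equation}
Insert Eqs.~\eqref{eq:det} and \eqref{eq:jac} into Eq.~\eqref{eq:J}. Since $v=c\chi$, the powers of $\chi$ cancel and
\[
J(\bh,\bh)\le C_d\,\gamma_n(\bg(\bh))\det\bg'(\bh),\qquad
C_d=\frac{2\sqrt{2\pi}\,\Gamma(k)}{2^{k/2}\Gamma(k/2)}\,d^{(1-k)/2}\ee^{d/2}.
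\]
Stirling's bounds $1\le\Gamma(x)/(\sqrt{2\pi}\,x^{x-1/2}\ee^{-x})\le\ee^{1/(12x)}$ give $C_d\le2\sqrt\pi\,\ee^{7/12}\sqrt d\le7\sqrt d$.

It remains to check that $\bg$ is injective on $U$. Suppose $\bg(\bh_1)=\bg(\bh_2)=\bg$, so that $\bh_i=r_i(\bg+c\be_i)$. Then
\[
\bu_1^\T\bh_2=r_2\,\bu_1^\T(\bg+c\be_2)\le r_2\,\bu_1^\T(\bg+c\be_1)=r_1r_2,
\]
with equality only if $\be_1=\be_2$. Likewise $\bu_2^\T\bh_1\le r_1r_2$. By convexity of $L$,
\[
0\ge(\bu_1-\bu_2)^\T(\bh_1-\bh_2)\ge(r_1-r_2)^2 .
\]
Equality must hold throughout, so $r_1=r_2$, $\be_1=\be_2$ and $\bh_1=\bh_2$. The change of variables formula now gives
\[
\PP(\hat\bg\in A)\le C_d\int_{\bg^{-1}(A)}\gamma_n(\bg(\bh))\det\bg'(\bh)\,\dd\bh\le7\sqrt d\,\gamma_n(A),
\]
which proves Result~\ref{res:dom}.\qed

\section{Derivation of the asymptotics}\label{app:main}

\subsection{The fixed-point equations as a monotone field}\label{app:three}

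The pair $(t_\theta,u_\theta)$ of Eq.~\eqref{eq:scalar} is the only one that satisfies
\begin{equation}\label{eq:pair}
t=\mu s+r(g+u/\kappa),\qquad u\in-\partial\ell(t).
\end{equation}
As $g$ runs through $\R$, this pair sweeps the whole graph of $-\partial\ell$ continuously, with $t$ non-decreasing and $u$ non-increasing. In particular $t$ takes every real value.

Consider two points of the graph, written as $t=\xi+vu$ and $t'=\xi'+v'u'$. Convexity gives $(u-u')(t-t')\le0$, and hence
\begin{equation}\label{eq:lip}
v\,|u-u'|\le|\xi-\xi'|+|v-v'|\,|u'| .
\end{equation}
So $u_\theta$ is continuous in $\theta$. The choice $(\xi',v')=(0,1)$ has $u'=p$, which shows that
\begin{equation}\label{eq:ubound}
|u_\theta|\le C(|p|+|s|+|g|)\quad\text{for $\theta$ in a compact subset of $\Theta$.}
\end{equation}
Exchanging the two points, we see that $u_\theta$ is square integrable if and only if $p$ is. In the linear model, the value of $u$ at $(\xi,v)=(s,1)$ depends only on $(\sigma,\eta)$. By Eq.~\eqref{eq:lip}, the square integrability of $p$ then does not depend on the variance of $s$.

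For $p\in L^2$ we can therefore define a continuous field on $\Theta$ by
\begin{equation}\label{eq:F}
F(\theta)=\Big(\lambda\beta_\star^2\mu-\alpha\E[u_\theta s],\ \
\lambda r-\frac\kappa2-\alpha\E\Big[u_\theta g+\frac{u_\theta^2}{2\kappa}\Big],\ \
\frac r2-\frac{\alpha r}{2\kappa^2}\E[u_\theta^2]\Big).
\end{equation}
It vanishes exactly when
\begin{equation}\label{eq:three}
\alpha\E[u_\theta s]=\lambda\beta_\star^2\mu,\qquad
\alpha\E[u_\theta g]=\lambda r-\kappa,\qquad
\alpha\E[u_\theta^2]=\kappa^2 .
\end{equation}

\begin{lemma}\label{lem:dict}
The substitution $m=\beta_\star^2\mu$, $q=\beta_\star^2\mu^2+r^2$, $v=r/\kappa$ identifies the solutions of Eqs.~\eqref{eq:sp} with the zeros of $F$. Under it, $\varepsilon_t=\E\varphi(y,\sigma t_\theta)$ and $\varepsilon_g=\E\varphi(y,\sigma\xi_\theta)$.
\end{lemma}

\begin{proof}
A solution has $q-m^2/\beta_\star^2=v^2\hat q>0$, so it comes from a unique $\theta\in\Theta$. For any $\theta$, the pair $(s,\xi_\theta)$ is centred Gaussian with covariance $\begin{psmallmatrix}\beta_\star^2&m\\m&q\end{psmallmatrix}$. Put $\zeta=\xi_\theta/\sqrt q$. Given $(\sigma,\zeta)$, the variable $\sigma s$ has law $\N(M,V)$, so $y$ has law $Z_0\,\dd y$. Substituting $t=\xi_\theta+\sigma vx$ in the definition of $f$ gives $u_\theta=\sigma f$. This proves the formulas for $\varepsilon_t$ and $\varepsilon_g$.

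Differentiating $Z_0$ in $M$ inserts the factor $(\sigma s-M)/V=\sigma^{-1}(s/\beta_\star^2-\mu g/r)$. Moreover $u_\theta$ is Lipschitz in $g$, with $\partial_gu_\theta=r\sigma^2\partial_\omega f$. Gaussian integration by parts in $g$ then gives
\[
\hat q=\alpha\E[u_\theta^2],\qquad
\hat v=-\frac\alpha r\E[u_\theta g],\qquad
\hat m=\frac\alpha{\beta_\star^2}\E[u_\theta s]+\mu\hat v .
\]
The left column of Eqs.~\eqref{eq:sp} is equivalent to $\hat m=\mu(\lambda+\hat v)$, $\lambda+\hat v=\kappa/r$ and $\hat q=\kappa^2$. These are Eqs.~\eqref{eq:three}.
\end{proof}

\begin{lemma}\label{lem:mono}
The field is monotone: $\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge0$. This remains true if $\E$ is replaced by a finite average, with arbitrary convex losses. If $F(\theta_\star)=0$ for the field in Eq.~\eqref{eq:F}, then $\langle F(\theta),\theta-\theta_\star\rangle>0$ for every $\theta\ne\theta_\star$.
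\end{lemma}

\begin{proof}
Write $e=u/\kappa$, and let $\Delta$ denote the value at $\theta$ minus the value at $\theta'$. By Eq.~\eqref{eq:pair}, $s\Delta\mu+g\Delta r=\Delta t-\Delta(re)$. Expanding the products shows that
\[
\Delta(\kappa e)\Delta(re)-\tfrac12\Delta r\,\Delta(\kappa e^2)-\tfrac12\Delta\kappa\,\Delta(re^2)=\tfrac12(\kappa r'+\kappa'r)(\Delta e)^2 .
\]
Together these give
\begin{equation}\label{eq:mono}
\langle\Delta F,\Delta\theta\rangle=\lambda\beta_\star^2(\Delta\mu)^2+\lambda(\Delta r)^2
+\alpha\E\Big[-\Delta u\,\Delta t+\tfrac12(\kappa r'+\kappa'r)(\Delta e)^2\Big].
\end{equation}
Every term is non-negative, and only the linearity and positivity of $\E$ were used.

Now let $\theta'=\theta_\star$ and suppose that Eq.~\eqref{eq:mono} vanishes. By continuity in $g$, for almost every $a$ we have $\Delta e=0$ and $\Delta u\,\Delta t=0$ for all $g$. Since $\alpha\E e^2=1$, we may choose such an $a$ with $e\not\equiv0$. Being monotone in $g$, $e$ is non-zero on a half-line. If $\Delta\kappa\ne0$, then on this half-line $\Delta u=e\Delta\kappa\ne0$, so $\Delta t=0$ and $\ell$ has two subgradients at $t$. This gives a half-line of kinks, whereas a convex function has only countably many. Hence $\Delta\kappa=0$. If $\lambda>0$, Eq.~\eqref{eq:mono} also gives $\Delta\mu=\Delta r=0$. For $\lambda=0$ this last step is carried out in Appendix~\ref{app:zero}.
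\end{proof}

The two lemmas show that Eqs.~\eqref{eq:sp} have at most one solution.

\subsection{A law of large numbers}

Put $s_i=\bbeta_\star^\T\bz_i$, $a_i=(\sigma_i,s_i,y_i)$ and $\ba=(a_i)_{i\le n}$. The $a_i$ are independent and follow the scalar model with $s\sim\N(0,b_d^2)$, whose expectation we denote by $\E_d$. Relative to the model with variance $\bar b^2$, these laws have densities that are bounded by $\bar b/b_d$ and converge pointwise. Hence $\E_d\psi\to\E\psi$, uniformly over all $\psi$ with a common envelope in $L^1$.

Call a sequence of Borel sets $E_d$ of pairs $(\ba,\bg)$ \emph{typical} if
\[
\sqrt d\ \gamma_n\{\bg:(\ba,\bg)\notin E_d\}\to0\quad\text{in probability.}
\]
A finite intersection of typical sequences is typical.

\begin{lemma}\label{lem:lln}
Let $\psi_\theta(a,g)$ be continuous in $\theta$ on a compact set $B$ and satisfy Eq.~\eqref{eq:env} there. For every $\epsilon>0$, the event $\sup_{\theta\in B}|\frac1n\sum_i\psi_\theta(a_i,g_i)-\E\psi_\theta|\le\epsilon$ is typical.
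\end{lemma}

\begin{proof}
For a single function in $L^2$, Chebyshev's inequality bounds the failure probability by $O(1/n)$ when $\bg\sim\gamma_n$ is independent of $\ba$. Markov's inequality then gives typicality. For a single function in $L^1$ of $a$ alone, the event does not involve $\bg$. Its probability tends to one by truncation and Chebyshev's inequality, so it is typical too.

The general case follows by the usual bracketing. By dominated convergence and compactness, $B$ is covered by finitely many sets $B'$ for which $\bar\psi=\sup_{B'}\psi_\theta$ satisfies $\E\bar\psi\le\inf_{B'}\E\psi_\theta+\epsilon/4$. On $B'$ we have
\[
\psi_\theta\le\Psi_1+\max(\bar\psi-\Psi_1,-N).
\]
For large $N$ the right side has mean at most $\E\bar\psi+\epsilon/4$. Its first term is an $L^1$ function of $a$. Its second term lies between $-N$ and $\Psi_2$, and so is in $L^2$. The two special cases now give the upper bound. For the lower bound, use $-\psi_\theta$.
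\end{proof}

\subsection{Proof of Result~\ref{res:main}}

Let the columns of $\bO$ be an orthonormal basis of $\bbeta_\star^\perp$. Then $\bG=\sqrt d\,\bZ\bO$ is a standard Gaussian matrix independent of $\ba$. Write $\bbeta=\mu\bbeta_\star+\sqrt d\,\bO\bw$ and $\ell_i(t)=\rho(y_i-\sigma_it)$. The objective in Eq.~\eqref{eq:erm} becomes
\begin{equation}\label{eq:split}
\sum_i\ell_i\big(\mu s_i+(\bG\bw)_i\big)+\frac{\lambda d}2\big(b_d^2\mu^2+\|\bw\|^2\big).
\end{equation}
Let $F_n(\theta;\bg)$ be the field in Eq.~\eqref{eq:F}, with $\beta_\star$ replaced by $b_d$ and $\alpha\E$ replaced by $\frac1d\sum_i$ over the pairs $(a_i,g_i)$.

\paragraph{The estimator is a zero of the empirical field.}
Fix $\ba$. Suppose for the moment that $\lambda>0$ and that the $\ell_i$ are arbitrary smooth convex functions with $\ell_1'(0)\ne0$. The function
\[
L(\bh)=\min_\mu\Big[\sum_i\ell_i(\mu s_i+h_i)+\frac{\lambda d}2b_d^2\mu^2\Big]
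\]
is convex, and it is smooth by the implicit function theorem. Its gradient is $(\ell_i'(\mu s_i+h_i))_i$ at the optimal $\mu$. If $\nabla L(\bm0)$ vanished, stationarity in $\mu$ would give $\mu=0$ and then $\ell_1'(0)=0$. So Result~\ref{res:dom} applies, with $\Lambda=\lambda d$.

Let $(\hat\mu,\hat\bw)$ minimise Eq.~\eqref{eq:split}, let $\hat\bbeta$ be the corresponding estimator, and put $\hat\theta=(\hat\mu,\hat r,\hat\kappa)$ with $\hat r=\|\hat\bw\|$ and $\hat\kappa=\|\hat\bu\|/\sqrt d$. The definition of $\hat\bg$ says that $\bZ\hat\bbeta=\hat\mu\bs+\hat r(\hat\bg+\hat\bu/\hat\kappa)$, which is Eq.~\eqref{eq:pair} in each coordinate. Together with stationarity and the definition of $\hat\theta$, this gives
\begin{equation}\label{eq:rep}
\begin{gathered}
\bz_i^\T\hat\bbeta=t_{\hat\theta}(a_i,\hat g_i),\qquad
\hat u_i=u_{\hat\theta}(a_i,\hat g_i),\qquad
\bZ^\T\hat\bu=\lambda\hat\bbeta,\\
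\hat\bbeta^\T\bbeta_\star=d\,b_d^2\hat\mu,\qquad
\|\hat\bbeta\|^2=d\,(b_d^2\hat\mu^2+\hat r^2),\qquad
\|\hat\bu\|^2=d\,\hat\kappa^2 .
\end{gathered}
\end{equation}
Stationarity in $\mu$ reads $\hat\bu^\T\bs/d=\lambda b_d^2\hat\mu$. Stationarity in $\bw$ gives $\hat\bu^\T\bG\hat\bw=\lambda d\hat r^2$, that is, $\hat\bu^\T\hat\bg/d=\lambda\hat r-\hat\kappa$. With $\|\hat\bu\|^2/d=\hat\kappa^2$, these are the empirical versions of Eqs.~\eqref{eq:three}. Hence
\[
F_n(\hat\theta;\hat\bg)=0 .
\]

\paragraph{Locating the zero.}
We return to the given losses and to $\lambda\ge0$. Fix $\epsilon>0$ and a small closed ball $B\subset\Theta$ centred at $\theta_\star$. Let $E_d$ be the set of pairs $(\ba,\bg)$ for which
\begin{gather}
\langle F_n(\theta;\bg),\theta-\theta_\star\rangle>0\quad\text{for all }\theta\in\partial B,\label{eq:out}\\
\sup_{\theta\in B}\Big|\frac1n\sum_i\varphi\big(y_i,\sigma_it_\theta(a_i,g_i)\big)-\E\varphi(y,\sigma t_\theta)\Big|\le\epsilon .\label{eq:train}
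\end{gather}
The second condition is needed only for $\mathcal E_t$. By Lemma~\ref{lem:mono}, $\langle F(\theta),\theta-\theta_\star\rangle$ has a positive minimum on $\partial B$. By Eq.~\eqref{eq:ubound}, the integrands of $F$ have the envelope $Cp^2+C(s^2+g^2)$ on $B$. Lemma~\ref{lem:lln} therefore shows that $E_d$ is typical.

A monotone field satisfying Eq.~\eqref{eq:out} has no zero $\hat\theta$ outside $B$. Otherwise, let $\theta$ be the point where the segment $[\theta_\star,\hat\theta]$ meets $\partial B$. Monotonicity gives $\langle F_n(\theta;\bg),\theta-\hat\theta\rangle\ge0$, although $\theta-\hat\theta$ is a negative multiple of $\theta-\theta_\star$.

Now fix $d$, $\ba$ and a compact set $K\subseteq\{\bg:(\ba,\bg)\in E_d\}$. By mollification, choose smooth convex $\ell_i^j$ that converge to $\ell_i$ locally uniformly as $j\to\infty$. Adding a vanishing linear term if necessary, we ensure $(\ell_1^j)'(0)\ne0$. Put $\lambda_j=\lambda+1/j$. The previous paragraph provides $\hat\bbeta^j$, $\hat\theta^j$ and $\hat\bg^j$ with $F_n^j(\hat\theta^j;\hat\bg^j)=0$.

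The proximal maps minimise strongly convex functions, so they converge locally uniformly in $(\xi,v)$. Hence $F_n^j\to F_n$ uniformly on $B\times K$. For large $j$, Eq.~\eqref{eq:out} thus holds for $F_n^j$ and all $\bg\in K$, so that $\hat\bg^j\in K$ implies $\hat\theta^j\in B$. By Result~\ref{res:dom} and Fatou's lemma,
\[
\PP\big(\hat\bg^j\in K\text{ for infinitely many }j\ \big|\ \ba\big)\ge1-7\sqrt d\,\gamma_n(K^c).
\]
On this event a subsequence of $(\hat\bbeta^j,\hat\theta^j,\hat\bg^j)$ is bounded, and we take a limit point $(\hat\bbeta,\hat\theta,\hat\bg)$. Then $\hat\bbeta$ minimises the original objective, $\hat\theta\in B$, $\hat\bg\in K$, and Eqs.~\eqref{eq:rep} hold.

By inner regularity, we may let $K$ exhaust the section of $E_d$ up to a null set. Since $E_d$ is typical, we conclude that \emph{with probability tending to one, there is a minimiser satisfying Eqs.~\eqref{eq:rep} with $\hat\theta\in B$ and $(\ba,\hat\bg)\in E_d$.} It is the only minimiser, by strict convexity if $\lambda>0$ and by Appendix~\ref{app:zero} if $\lambda=0$.

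\paragraph{Training and test errors.}
On this event, Eqs.~\eqref{eq:rep} and \eqref{eq:train} show that $\mathcal E_t$ is within $\epsilon$ of $\E\varphi(y,\sigma t_\theta)$ evaluated at $\theta=\hat\theta$. For a fresh sample, $\bz^\T\hat\bbeta=\hat\mu s+\hat rg$ with $g$ standard Gaussian and independent of $a$. So $\mathcal E_g$ equals $\E_d\varphi(y,\sigma\xi_\theta)$ at $\theta=\hat\theta$, and replacing $\E_d$ by $\E$ costs $o(1)$ uniformly on $B$. Both expectations are continuous in $\theta$ by dominated convergence. The radius of $B$ and $\epsilon$ are arbitrary, so Eqs.~\eqref{eq:rep} and Lemma~\ref{lem:dict} give the four limits in Result~\ref{res:main}.

Item (i) follows by expanding the square, together with Vitali's theorem for non-negative variables. Item (ii) follows because the angle is a bounded continuous function of the overlaps. Item (iii) follows from $q=m^2/\beta_\star^2+v^2\hat q$ and $v^2\hat q=O(1/\alpha)$.\qed

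\subsection{Zero regularisation}\label{app:zero}

Two steps above used $\lambda>0$. We now carry them out for $\lambda=0$.

\paragraph{The end of Lemma~\ref{lem:mono}.}
Write $t_\star,u_\star$ for the values at $\theta_\star$, and suppose that $(\mu,r)\ne(\mu_\star,r_\star)$. We have shown that $\Delta e=\Delta\kappa=0$. By Eq.~\eqref{eq:pair}, for almost every $a$ and all $g$,
\[
u_\theta=u_\star,\qquad t_\theta=T(t_\star),\qquad\text{where }T(x)=\mu s+\frac r{r_\star}(x-\mu_\star s).
\]
Both pairs sweep the graph of $-\partial\ell$, so $\partial\ell\circ T=\partial\ell$. A convex function is affine between any two points that share a subgradient. Iterating $T$ and $T^{-1}$, we find that $\ell$ is affine on each component of $\{x:T(x)\ne x\}$.

If $r=r_\star$, then $T$ almost surely has no fixed point. So $\ell$ is affine and non-negative, hence constant.

If $r\ne r_\star$, then $T$ has a single fixed point $\mu_0s$, with $\mu_0$ deterministic. The function $\ell$ is non-negative and affine on both sides of it, so it is minimal there and
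\[
u_\star(t_\star-\mu_0s)=\ell(\mu_0s)-\ell(t_\star)\le0 .
\]
By Eqs.~\eqref{eq:pair} and \eqref{eq:three} with $\lambda=0$, the left side has mean zero. So $\ell$ is again almost surely constant.

In both cases $u_\star=0$ almost surely, which contradicts $\kappa_\star>0$.

\paragraph{Uniqueness of the minimiser.}
Eqs.~\eqref{eq:rep} provide $\hat\bu\ne\bm0$ with $\bZ^\T\hat\bu=\bm0$ and $\hat u_i\in-\partial\ell_i(t_i)$, where $t_i=\bz_i^\T\hat\bbeta$. Let $\bbeta'\ne\hat\bbeta$ be another minimiser, and put $t_i'=\bz_i^\T\bbeta'$ and $I=\{i:t_i'=t_i\}$. Almost surely any $d$ or fewer of the $\bz_i$ are linearly independent, so $|I|<d$.

The non-negative numbers $\ell_i(t_i')-\ell_i(t_i)+\hat u_i(t_i'-t_i)$ sum to zero, so they all vanish. For $i\notin I$, it follows that $\hat u_i/\sigma_i$ lies in the countable set $S$ of slopes of the affine pieces of $\rho$. Moreover, $\sum_{i\notin I}\hat u_i\bz_i$ lies in the span of $(\bz_i)_{i\in I}$.

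For a fixed $I$ with $|I|<d$ and fixed $c_i\in S$ that are not all zero, the vector $\sum_{i\notin I}c_i\sigma_i\bz_i$ is a non-degenerate Gaussian given the scales and $(\bz_i)_{i\in I}$. It almost surely misses that span. There are only countably many such choices, so $\hat u_i=0$ for $i\notin I$. Linear independence then gives $\hat\bu=\bm0$, a contradiction.

\section{Existence of the fixed point}

We prove Result~\ref{res:exist} by the method of \cite{MRSY,BK,KB}. Consider the square integrable functions $T$ of $(a,g)$, with the norm $\|T\|^2=\alpha\E T^2$. We minimise
\[
\mathcal J(\mu,r,T)=\alpha\E[\ell(T)-\ell(p)]+\frac\lambda2(\beta_\star^2\mu^2+r^2)
\quad\text{subject to}\quad
\mathcal C\coloneqq\|T-\mu s-rg\|-r\le0 .
\]
Since $\ell(T)-\ell(p)\ge-p(T-p)$, the convex functional $\mathcal J$ is well defined with values in $(-\infty,\infty]$, and it is lower semicontinuous by Fatou's lemma. It is coercive on the feasible set, where $\|T\|\le C(|\mu|+r)$.

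Take $(\mu,r)=(0,1)$ and $T=\prox_{v\ell}(g)$. Then $\mathcal J<\infty$, because $\ell(T)-\ell(p)\le(p-g)^2/(2v)$. As $v\downarrow0$ we have $T\to g$ pointwise, and $|T-g|\le|g|+|p|$ by Eq.~\eqref{eq:lip}. Thus $\mathcal C<0$ for small $v$. In particular a minimiser $(\mu,r,T)$ exists.

We use the Karush--Kuhn--Tucker theorem in Hilbert space \cite{BC}. If $\mathcal J$ is convex and lower semicontinuous, $\mathcal C$ is convex and continuous, and $\mathcal C<0$ at a point where $\mathcal J$ is finite, then a constrained minimiser satisfies $0\in\partial\mathcal J+\kappa\,\partial\mathcal C$ and $\kappa\,\mathcal C=0$ for some $\kappa\ge0$. Subgradients of the integral term are pointwise subgradients of $\ell$, as one sees by varying $T$ on subsets. We obtain a subgradient $e$ of the norm at $T-\mu s-rg$ such that $u=\kappa e$ satisfies
\[
u\in-\partial\ell(T),\qquad\alpha\E[us]=\lambda\beta_\star^2\mu,\qquad\alpha\E[ug]=\lambda r-\kappa .
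\]

If $r>0$, the last equation forces $\kappa>0$. The constraint is then active, so $e=(T-\mu s-rg)/r$ has norm one. Eqs.~\eqref{eq:pair} and \eqref{eq:three} hold, and Lemma~\ref{lem:dict} gives a solution.

If $r=0$, then $T=\mu s$. By hypothesis $\ell$ is almost surely differentiable there, so $u=-\ell'(\mu s)$ is independent of $g$. The equations give in turn $\kappa=0$, $u=0$ and $\mu=0$. Hence $y$ almost surely minimises $\rho$.\qed

\end{document}
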